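# On Minimizing the Probability of Error in Linear Feature Selection: An Anderson–Bahadur Theorem for k Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $k\times n$ matrices which minimize the probability of misclassification for normal populations whose covariance matrices lie on a line $\Sigma(s)=S+sE$, as those of any two populations do. For two populations in general position, every local minimizer which improves on guessing has its row space spanned by $k$ vectors $\operatorname{adj}\Sigma(s_j)(\mu_2-\mu_1)$ with $s_j$ real. The minimization therefore has $k$ unknowns, whatever the value of $n$. For any number of populations with collinear covariances, the analogous matrices and their limits form a complete class for all priors and losses. In the same setting we give a necessary and sufficient condition for prescribed class statistics to be attainable by $k$ linear features plus independent normal noise. Examples show that a complete class may need $k$ parameters for two populations, and at least $k(k+1)/2-1$ for three populations with noncollinear covariances.

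## 1. Introduction.

Consider normal populations $\pi_1,\dots,\pi_m$ in $R^n$ with prior probabilities $\alpha_i>0$, means $\mu_i$ and positive definite covariance matrices $\Sigma_i$. A $k\times n$ matrix $B$, $1\le k\le n$, replaces an observation $x$ by the features $y=Bx$. Let $g(B)$ be the least probability of error of a classifier based on $y$. It depends only on the row space of $B$. If $B$ has rank $k$ and $P_i(y,B)$ is the density of $N(B\mu_i,B\Sigma_iB^T)$, then

$$g(B)=1-\int_{R^k}\max_i\alpha_iP_i(y,B)\,dy .$$

Peters [15] found the exact condition for $g$ to be differentiable at $B$ and showed that it holds at every local minimum. The best $B$ thus satisfies a stationarity equation in $k(n-k)$ unknowns; see also [9]. Our purpose is to find the form of that matrix.

For two populations the form is known in special cases. Equal covariances lead to Fisher's discriminant, and equal means to extreme eigenvectors of $\Sigma_1^{-1}\Sigma_2$ [12], [6]. Anderson and Bahadur [2] showed that admissible linear rules use a direction $(t_1\Sigma_1+t_2\Sigma_2)^{-1}(\mu_2-\mu_1)$, and the case $k=1$ is studied further in [3] and [17]. When $k>1$ and both means and covariances differ, the methods of [3], [5] and [8] are greedy or prescribe particular directions, and [5] describes the problem as largely unsolved.

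We call the covariances *collinear* if

$$\Sigma_i=S+\sigma_iE,\qquad i=1,\dots,m,$$

with $S$ positive definite, $E$ symmetric and $\sigma_i$ real. The means are unrestricted. This covers any two populations, any number of populations sharing two covariance matrices, and a random signal of class-dependent power in a common noise.

Under this assumption, Theorems 1 and 2 give the form of the minimizers, and Theorem 3 shows that the same form, with its limits, serves for every decision problem. Theorem 4 determines which class statistics $k$ features can produce. Theorem 5 shows that the number of parameters cannot be lowered for two populations, and that it can be of order $k^2$ without collinearity.

## 2. Main Results.

The covariances are collinear throughout, except in Lemma 5 and Theorem 5(b). Put $\Sigma(s)=S+sE$ for all real $s$; this matrix need not be positive definite. For a symmetric matrix $H$, let $\nu_-(H)$ and $\nu_+(H)$ be the numbers of negative and positive eigenvalues. Inequalities between symmetric matrices are in the semidefinite order.

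Translate so that $\mu_1=0$. Let the columns of the $n\times p$ matrix $\Delta$ be a basis for the span of the means, and write $\mu_i=\Delta a_i$. The case $p=0$ is allowed. The class statistics of $Bx$ are determined by the triple

$$T(B)=(BSB^T,\;BEB^T,\;B\Delta).$$

We say that $B$ *yields* a triple $(S',E',\Delta')$ if

$$BSB^T\le S',\qquad BEB^T=E',\qquad B\Delta=\Delta'. \tag{1}$$

In that case, if $\xi$ is independent of $x$ with distribution $N(0,S'-BSB^T)$, then $Bx+\xi$ has distribution $N(\Delta'a_i,S'+\sigma_iE')$ in $\pi_i$.

A $k\times n$ matrix $B'$ *dominates* $B$ if it yields $T(B)$, and does so *strictly* if also $T(B')\ne T(B)$. Any rule based on $Bx$ can then be imitated from $B'x$ by adding noise. Thus $B'$ is at least as good as $B$ for all priors and losses.

Finally, $B$ is of *Anderson–Bahadur type* if its row space is spanned by vectors $b_j$, one for each row, for which there are real numbers $s_j$ such that

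**(I)** $\Sigma(s_j)b_j$ lies in the column space of $\Delta$;

**(II)** $z^T\Sigma(s_j)z\ge0$ whenever $\Delta^Tz=0$ and $B\Sigma(s_j)z=0$.

Condition (I) will come from stationarity. Condition (II) also needs the following reflection, which is not a small perturbation of $B$.

**Lemma 1:** Suppose that $\Delta^Tz=0$, $B\Sigma(s)z=0$, $z^T\Sigma(s)z<0$ and $BEz\ne0$. Then $B$ is strictly dominated.

**Proof:** Since $z^TSz>0$, we have $z^TEz\neq0$. Put

$$u=-\frac{2BEz}{z^TEz}\ne0,\qquad B'=B+uz^T .$$

Direct expansion gives $B'\Delta=B\Delta$, $B'EB'^T=BEB^T$ and

$$B'\Sigma(s)B'^T=B\Sigma(s)B^T+(z^T\Sigma(s)z)\,uu^T.$$

Hence $B'SB'^T-BSB^T=(z^T\Sigma(s)z)uu^T$, which is negative semidefinite and nonzero. Q.E.D.

For a continuously differentiable function $F$ of triples, write

$$dF=\operatorname{tr}(G\,dS')+\operatorname{tr}(G'\,dE')-2\operatorname{tr}(C^Td\Delta'), \tag{2}$$

with $G$ and $G'$ symmetric.

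**Lemma 2:** Let $B$, of any rank, be a local minimizer of $F\circ T$, and suppose that $G$ is positive definite at $T(B)$. Then the row space of $B$ is spanned by $k$ vectors satisfying (I). If $B$ is not strictly dominated, then $B$ is of Anderson–Bahadur type.

**Proof:** Stationarity gives

$$GBS+G'BE=C\Delta^T.$$

Since $G$ is positive definite, there are a nonsingular matrix $L$ and real numbers $s_j$ with

$$G=L^TL,\qquad G'=L^T\operatorname{diag}(s_1,\dots,s_k)L .$$

Thus $LBS+\operatorname{diag}(s_j)LBE=(L^T)^{-1}C\Delta^T$, and the rows $b_j^T$ of $LB$ satisfy (I).

Suppose that $B$ is not strictly dominated and that $z$ violates (II) for some $j$. By Lemma 1, $BEz=0$, and therefore $BSz=0$. If $u$ is the $j$th column of $L^{-1}$, then

$$T(B+\varepsilon uz^T)=T(B)+\varepsilon^2\big((z^TSz)uu^T,\;(z^TEz)uu^T,\;0\big).$$

By (2), $F$ changes by $\varepsilon^2z^T\Sigma(s_j)z+o(\varepsilon^2)$. This is negative for small $\varepsilon\ne0$, a contradiction. Q.E.D.

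Condition (I) resembles the interpolation conditions of least squares model reduction [14]. Here the definiteness of $G$ forces the $s_j$ to be real. We next establish that definiteness for the probability of error.

Call a matrix $B$ of rank $k$ *irredundant* if every proper subspace of its row space gives a larger error. Let $r(y)$ be the smallest index $i$ maximizing $f_i(y)=\alpha_iP_i(y,B)$. For triples near $T(B)$, let $F(S',E',\Delta')$ be the probability of error of the fixed rule $r$ on the populations $N(\Delta'a_i,S'+\sigma_iE')$. Differentiation under the integral shows that $F$ is smooth. For $B'$ near $B$,

$$F(T(B'))\ge g(B'),\qquad F(T(B))=g(B). \tag{3}$$

Also let $\varphi(v)$ be the probability of error of the rule $r(Bx+v)$. This function is smooth, has bounded derivatives, and is least at $v=0$.

**Lemma 3:** If $B$ is irredundant, then for this $F$, at $T(B)$, and for every $v\ne0$,

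$$v^TGv=\lim_{\tau\to0}\frac{\varphi(\tau v)-\varphi(0)}{\tau^2}>0 .$$

**Proof:** Adding $\varepsilon vv^T$ to $S'$ amounts to averaging $\varphi(\tau v)$ over $\tau\sim N(0,\varepsilon)$. Taylor's formula therefore gives the equality. For the inequality, write

$$\varphi(\tau v)-\varphi(0)=\int_{R^k}\big[f_{r(y)}(y)-f_{r(y+\tau v)}(y)\big]dy .$$

The integrand is nonnegative. We integrate first along lines parallel to $v$. On each line the functions $\log f_i-\log f_j$ are polynomials of degree at most two, so $r$ is a step function there.

Suppose $r$ were almost everywhere constant on almost every line. It would then agree almost everywhere with a function of the projection of $y$ on $v^\perp$, contrary to irredundancy. Hence on a set of lines of positive measure there are adjacent intervals, taken in the direction of $v$, on which $r=i$ and $r=j\ne i$ respectively.

On such a line $f_i\not\equiv f_j$, since otherwise the larger index would never be selected. So $\log f_i-\log f_j$ changes sign at the common endpoint. As its degree is at most two, the zero is simple. For small $\tau>0$, the points $y$ of the first interval with $y+\tau v$ in the second therefore contribute at least $c\tau^2$ to the line integral, where $c>0$ depends on the line. Fatou's lemma completes the proof. Q.E.D.

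This argument allows some of the $f_i$ to coincide, which is the case singled out in [15].

**Theorem 1:** Let $B$ have rank $k$.

(a) If $B$ is a local minimizer of $g$, its row space contains a subspace which gives the same error and is spanned by vectors satisfying (I).

(b) If $B$ is a global minimizer, this subspace can be taken to be the row space of a matrix of Anderson–Bahadur type.

If $B$ is irredundant, the subspace is the whole row space.

**Proof:** Choose a subspace of least dimension in the row space which gives the error $g(B)$. If it is zero there is nothing to prove. Otherwise change basis so that it is spanned by the first rows of $B$, forming a matrix $B_0$.

Replace these rows by those of a matrix $B_0'$ and call the result $B'$. Then $g(B_0')\ge g(B')$. Hence $B_0$ is a local minimizer, and is a global minimizer if $B$ is one. We may therefore assume that $B$ is irredundant.

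By (3), $B$ is a local minimizer of $F\circ T$. Lemmas 2 and 3 give (a).

For (b) it remains to show that $B$ is not strictly dominated. Suppose that $B'$ strictly dominates it, with noise $\xi$ of covariance $\Xi\ne0$. Let $\psi(v)$ be the probability of error of $r(B'x+v)$. Then

$$\psi(v)\ge g(B')\ge g(B)=\varphi(0),$$

where, if $B'$ has rank less than $k$, we enlarge its row space to obtain the second inequality.

Now $\varphi(v)$ is the average of $\psi(v+\xi)$. Taking $v=0$ shows that $\psi=\varphi(0)$ almost everywhere on the range of $\Xi$. Hence $\varphi$ is constant on that range, contradicting Lemma 3. Q.E.D.

For two populations take $S=\Sigma_1$, $E=\Sigma_2-\Sigma_1$ and $\delta=\mu_2-\mu_1$. We say that they are in *general position* if no eigenvector $z$ of $\Sigma_1^{-1}\Sigma_2$ satisfies $z^T\delta=0$. This forces the eigenvalues to be simple, and it fails only for a set of class statistics of measure zero. Put

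$$b(s)=\operatorname{adj}\big((1-s)\Sigma_1+s\Sigma_2\big)\,\delta .$$

When $\Sigma(s)$ is nonsingular, $b(s)$ is a nonzero multiple of $\Sigma(s)^{-1}\delta$.

**Theorem 2:** Consider two populations in general position. Let $B$, of rank $k$, be a local minimizer of $g$ with $g(B)<\min(\alpha_1,\alpha_2)$. Then there are distinct real numbers $s_1,\dots,s_k$ such that $b(s_1),\dots,b(s_k)$ is a basis for the row space of $B$.

If $B$ is a global minimizer, then also $\nu_-(\Sigma(s_j))\le k$ for each $j$, and

$$\nu_-(B\Sigma(s_j)B^T)=\nu_-(\Sigma(s_j)) \tag{4}$$

whenever both matrices are nonsingular. For all priors,

$$\min_Bg(B)=\min_{s_1,\dots,s_k\in R}\;g\big([\,b(s_1)\cdots b(s_k)\,]^T\big). \tag{5}$$

**Proof:** We first show that $B$ is irredundant. If not, change basis so that its first $k-1$ rows form a matrix $B_0$ with $g(B_0)=g(B)$. Put $y=B_0x$ and

$$\lambda(y)=\log\frac{\alpha_1P_1(y,B_0)}{\alpha_2P_2(y,B_0)} .$$

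Since $g(B_0)<\min(\alpha_1,\alpha_2)$, we have $k\geq2$ and $\lambda$ takes both signs.

Let $z^T$ be any vector near the last row of $B$. By local minimality, adjoining the feature $w=z^Tx$ to $y$ does not lower the error. The logarithm of the ratio of the conditional densities of $w$ given $y$ has the form

$$M(y,w)=cw^2+\ell(y)w+q(y),$$

with $c$ constant and $\ell$ affine. The Bayes rule for $y$ is also a Bayes rule for $(y,w)$. Hence $\lambda+M\ge0$ where $\lambda>0$, and $\lambda+M\le0$ where $\lambda<0$. Letting $w\to\pm\infty$ gives $c=0$ and $\ell\equiv0$. The two conditional densities are then proportional, and so equal.

Thus the conditional mean and variance of $z^Tx$ given $y$ agree in the two populations for an open set of $z$, and hence for all $z$. It follows that the likelihood ratio of $x$ is a function of $B_0x$.

Choose $u\ne0$ with $B_0u=0$. Differentiating the log likelihood ratio along $u$ gives $\Sigma_1^{-1}u=\Sigma_2^{-1}u$ and $\delta^T\Sigma_2^{-1}u=0$. So $\Sigma_2^{-1}u$ is an eigenvector of $\Sigma_1^{-1}\Sigma_2$ orthogonal to $\delta$. This contradiction proves that $B$ is irredundant.

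Next, every solution $b$ of $\Sigma(s)b=c\delta$ is a multiple of $b(s)$. This is clear if $\Sigma(s)$ is nonsingular. Otherwise its kernel is spanned by one vector $z$, with $z^T\delta\ne0$. Then $c=0$, so $b$ is a multiple of $z$. Also $\operatorname{adj}\Sigma(s)$ is a nonzero multiple of $zz^T$, so $b(s)$ is a nonzero multiple of $z$. Theorem 1(a) now gives the required basis.

At a global minimum, (II) holds by Theorem 1(b). The equations $\delta^Tz=0$, $B\Sigma(s_j)z=0$ have rank at most $k$, by (I). Hence $\nu_-(\Sigma(s_j))\le k$.

If both matrices in (4) are nonsingular, the first of these equations follows from the others. The solutions then form a complement to the row space of $B$, orthogonal to it for the form $\Sigma(s_j)$. That form is nonnegative on the complement, which proves (4).

Equation (5) follows if $\min g<\min(\alpha_1,\alpha_2)$. Otherwise $g$ is constant and (5) is trivial. Q.E.D.

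Call a set of $k$-dimensional row spaces a *complete class* if, for every $B$ of rank $k$, the distributions of $Bx$ in $\pi_1,\dots,\pi_m$ can be obtained from those of some member by a single Markov kernel. For two populations it is equivalent to require that this member have error at most $g(B)$ for all priors [4].

**Theorem 3:** Every $k\times n$ matrix is dominated by a limit of $k\times n$ matrices of Anderson–Bahadur type. In particular, for two populations in general position, the $k$-dimensional spaces spanned by $k$ vectors $b(s_j)$, together with their limits, form a complete class.

**Proof:** Let $T(B)=(S_0,E_0,\Delta_0)$. Write $H_+$ for the positive part of a symmetric matrix $H$, and use the Frobenius norm. For $N=1,2,\dots$ put

$$F_N(S',E',\Delta')=\operatorname{tr}S'+N\big(\|(S'-S_0)_+\|^2+\|E'-E_0\|^2+\|\Delta'-\Delta_0\|^2\big).$$

The function $\|H_+\|^2$ is the squared distance from $H$ to the cone of negative semidefinite matrices. It is continuously differentiable with gradient $2H_+$. Thus in (2) we have $G=I+2N(S'-S_0)_+$, which is positive definite everywhere. In particular, strict domination strictly lowers $F_N\circ T$.

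Since $S$ is positive definite, $F_N\circ T$ tends to infinity at infinity and has a global minimizer $B_N$. This matrix is not strictly dominated, so it is of Anderson–Bahadur type by Lemma 2. Moreover

$$F_N(T(B_N))\le F_N(T(B))=\operatorname{tr}S_0 .$$

Hence the $B_N$ are bounded and the three squared norms tend to zero. Every limit point of the $B_N$ dominates $B$.

For two populations in general position, the row space of $B_N$ is spanned by at most $k$ vectors $b(s)$. The vectors $b(s)$ span $R^n$. Indeed, when $S=I$ and $E=\operatorname{diag}(e_i)$, the coordinates $\delta_i/(1+se_i)$ of $\Sigma(s)^{-1}\delta$ are linearly independent functions of $s$. We may therefore enlarge the row space of $B_N$ to a $k$-dimensional space of the stated kind, and pass to a convergent subsequence of these spaces. Q.E.D.

We now ask which triples can be attained. The answer rests on the following lemma, whose case $k=1$ is Finsler's lemma. Its Hermitian analogue follows from a theorem of Li and Sze [13]. We give a direct proof in the real case.

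**Lemma 4:** Let $Q_0,Q_1$ be quadratic forms on a finite-dimensional real space $X$. If $Q_0+sQ_1$ has at least $k$ nonpositive eigenvalues for every real $s$, then $X$ has a $k$-dimensional subspace on which $Q_1=0$ and $Q_0\le0$.

**Proof:** We use induction on $\dim X$ and may assume $k\ge1$. Call $v\ne0$ *reducing* if $Q_0(v)=Q_1(v)=0$ and the linear forms $Q_0(v,\cdot)$, $Q_1(v,\cdot)$ are linearly dependent.

Suppose such a $v$ exists, and let $X_1$ be the common kernel of these linear forms. Both quadratic forms descend to $X_1/Rv$. If both linear forms vanish, passing to this quotient removes one zero eigenvalue. Otherwise, for all $s$ with at most one exception, it removes a hyperbolic plane from $Q_0+sQ_1$, and so one eigenvalue of each sign. By continuity, the quotient satisfies the hypothesis with $k-1$ for all $s$. The inverse image of the subspace given by induction has the required properties.

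Suppose next that $Q_1(z,\cdot)=0$ for some $z\ne0$. If $Q_0(z)=0$, then $z$ is reducing. Otherwise $X=Rz\oplus X_1$, with the summands orthogonal for both forms. If $Q_0(z)>0$, apply induction to $X_1$ with $k$. If $Q_0(z)<0$, apply it with $k-1$ and adjoin $z$.

There remains the case in which $Q_1$ is nonsingular. Fix an inner product and let $\lambda(s)\le0$ be the $k$th smallest eigenvalue of $Q_0+sQ_1$. As $s\to\pm\infty$, $\lambda(s)/|s|$ tends to an eigenvalue of $\pm Q_1$, which must be negative. So $\lambda$ attains its maximum at some $s_0$. Replacing $Q_0$ by $Q_0-\lambda(s_0)I$ preserves the hypothesis and strengthens the conclusion. Thus we may assume $\lambda(s_0)=0$.

Now $Q_0+s_0Q_1$ has at most $k-1$ negative eigenvalues and a nonzero kernel. If $Q_1$ were definite on this kernel, moving $s$ slightly to one side of $s_0$ would make all the zero eigenvalues positive, contrary to the hypothesis. Hence the kernel contains a vector $v\ne0$ with $Q_1(v)=0$, and this vector is reducing. Q.E.D.

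Let $S'$ be a positive definite $k\times k$ matrix, $E'$ a symmetric $k\times k$ matrix, and $\Delta'$ a $k\times p$ matrix. Put $\Sigma'(s)=S'+sE'$. Call $s$ *regular* if $\Sigma(s)$ and $\Sigma'(s)$ are nonsingular, which excludes only finitely many values. For regular $s$ define the Mahalanobis matrices

$$D(s)=\Delta^T\Sigma(s)^{-1}\Delta,\qquad D'(s)=\Delta'^T\Sigma'(s)^{-1}\Delta'.$$

**Theorem 4:** (a) Some $k\times n$ matrix yields $(S',E',\Delta')$ if and only if, for every regular $s$,

$$\nu_-(\Sigma'(s))+\nu_-\big(D(s)-D'(s)\big)\le\nu_-(\Sigma(s)). \tag{6}$$

(b) Suppose $n\ge k+p+1$. Then $(S',E',\Delta')=T(B)$ for some $B$ if and only if, for every regular $s$, both (6) and the same inequality with $\nu_+$ in place of $\nu_-$ hold.

**Proof:** On the space

$$X=\{(x,y)\in R^n\times R^k:\ \Delta^Tx=\Delta'^Ty\},\qquad \dim X=n+k-p,$$

define

$$Q_0=x^TSx-y^TS'y,\qquad Q_1=x^TEx-y^TE'y .$$

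Condition (1) says that the graph $\{(B^Ty,y)\}$ lies in $X$ and that $Q_1=0$, $Q_0\le0$ on it. Conversely, a $k$-dimensional subspace of $X$ on which $Q_0\le0$ contains no vector $(x,0)$ with $x\ne0$, so it is such a graph. Equality of the triples corresponds to $Q_0=Q_1=0$ on the graph.

For regular $s$ put

$$H=\begin{pmatrix}\Sigma(s)&0\\0&-\Sigma'(s)\end{pmatrix},\qquad J=\begin{pmatrix}\Delta\\-\Delta'\end{pmatrix},\qquad \widehat H=\begin{pmatrix}H&J\\J^T&0\end{pmatrix}.$$

The Schur complement of $H$ is $D'(s)-D(s)$, so

$$\nu_+(\widehat H)=\nu_+(H)+\nu_-(D(s)-D'(s)).$$

On the other hand, $J$ has rank $p$ and $X=\ker J^T$. Thus $\widehat H$ is congruent to the direct sum of $H|_X$ and $p$ hyperbolic planes, and $\nu_+(\widehat H)=\nu_+(H|_X)+p$. It follows that the number of nonpositive eigenvalues of $Q_0+sQ_1=H|_X$ is

$$k+\nu_-(\Sigma(s))-\nu_-(\Sigma'(s))-\nu_-\big(D(s)-D'(s)\big). \tag{7}$$

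Inequality (6) says that this number is at least $k$, so it is necessary. By continuity this lower bound extends from regular $s$ to all $s$, and Lemma 4 gives sufficiency. This proves (a).

Changing signs shows that the inequality with $\nu_+$ says that there are at least $k$ nonnegative eigenvalues. This gives necessity in (b). For sufficiency we use two known theorems on quadratic forms over the field $R(t)$. Their combination is familiar in the study of intersections of two real quadrics; see [11].

*Witt* [16]: a nonsingular form of dimension at least three over $R(t)$, which is indefinite for all but finitely many real values of $t$, has a nontrivial zero.

*Amer* [1]: if $Q_0,Q_1$ are real forms and $Q_0+tQ_1$ vanishes on a $k$-dimensional subspace over $R(t)$, then $Q_0$ and $Q_1$ vanish together on a $k$-dimensional real subspace.

Decompose $Q_0+tQ_1$ over $R(t)$ into a radical of dimension $\rho$, a sum of $w$ hyperbolic planes, and an anisotropic form of dimension $a$. It vanishes on a subspace of dimension $\rho+w$. By Amer's theorem it suffices to show that $\rho+w\ge k$.

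If $a\le2$, this follows from $2(\rho+w)\ge\dim X-2\ge2k-1$. If $a\ge3$, Witt's theorem gives a real value of $t$ at which the decomposition specializes and the last summand is definite. At that value either the nonpositive or the nonnegative eigenvalues number exactly $\rho+w$. Hence $\rho+w\ge k$. Q.E.D.

The count (7) also shows that domination cannot remove the matrices which satisfy (4).

**Corollary:** Let $B$ have rank $k$. Suppose its row space has a basis satisfying (I), and that for each $j$ the matrices in (4) are nonsingular and (4) holds. Then $B$ is dominated only by itself.

**Proof:** Take $(S',E',\Delta')=T(B)$ and write $b_j=B^Ty_j$. By (I), the vector $(b_j,y_j)$ lies in the radical of $Q_0+s_jQ_1$ on $X$.

If $B'$ dominates $B$, this form is therefore nonpositive on the span of $(b_j,y_j)$ and the graph of $B'$. By (4) and (7), that span has dimension at most $k$. So $B'^Ty_j=b_j$ for every $j$, and $B'=B$. Q.E.D.

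Our last result bounds the size of a complete class from below, with arbitrary Markov kernels allowed. For a probability vector $\theta$ and a $k$-dimensional space $V$, with basis the rows of $B$, put

$$K_\theta(V)=-2\log\int_{R^k}\prod_iP_i(y,B)^{\theta_i}\,dy .$$

This is a smooth function on the Grassmannian. By Hölder's inequality, passing the features through a Markov kernel cannot increase it.

**Lemma 5:** Suppose that a finite positive combination $K$ of the $K_\theta$ has a unique maximizer $V_0$, with nonsingular Hessian. If the differentials of the $K_\theta$ at $V_0$ span at least $d$ dimensions, then every complete class contains a manifold of dimension $d$.

**Proof:** Choose $K_1,\dots,K_d$ among the $K_\theta$ with independent differentials. By compactness and the implicit function theorem, $K+\sum c_lK_l$ has a unique maximizer $V(c)$ for small $c$, and $c\mapsto V(c)$ is an immersion near $0$.

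If all $c_l>0$, any space from which $V(c)$ is obtained by a Markov kernel is also a maximizer, and so equals $V(c)$. Thus $V(c)$ belongs to every complete class. Q.E.D.

**Theorem 5:** (a) For every $n>k$ there are two normal populations in general position for which every complete class contains a manifold of dimension $k$.

(b) For $n=2k$ there are three normal populations with a common mean for which every complete class contains a manifold of dimension $k(k+1)/2-1$.

**Proof:** (a) Take $S=I$, $E=\operatorname{diag}(e_1,\dots,e_n)$ with distinct positive $e_i$, and $\delta=\tau\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. For $0<s<1$ put $c(s)=\Sigma(s)^{-1}\mathbf 1$. Let $\rho(s,V)$ be the squared distance from $c(s)$ to $V$ in the norm defined by $\Sigma(s)$. Evaluating the normal integral gives

$$\tau^{-2}K_{(s,1-s)}(V)=s(1-s)\big[\mathbf 1^Tc(s)-\rho(s,V)\big]+\tau^{-2}\kappa(s,V), \tag{8}$$

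where $\kappa$ is smooth and independent of $\tau$.

Fix distinct $s_1,\dots,s_k$ in $(0,1)$. For each $j$, the vectors $c(s_1),\dots,c(s_k)$ and the derivative $\dot c(s_j)$ are independent. Indeed, a relation among them gives a combination of the functions $1/(1+s_le)$ and $e/(1+s_je)^2$ vanishing at $e_1,\dots,e_n$. Its numerator has degree at most $k<n$, so it vanishes identically, and inspection of the poles shows that the relation is trivial.

Let $V_0$ be the span of the $c(s_j)$. It is the unique minimizer of $\sum_j\rho(s_j,V)$. Write nearby spaces as $\{v+Zv:v\in V_0\}$, where $Z$ maps $V_0$ into a fixed complement. Let $\|\cdot\|_j$ be the norm on $R^n/V_0$ induced by $\Sigma(s_j)$. Up to terms of third order in $(s-s_j,Z)$,

$$\rho(s,V)=\|(s-s_j)\dot c(s_j)-Zc(s_j)\|_j^2 .$$

Hence the Hessian of $\sum_j\rho(s_j,\cdot)$ at $V_0$ is nonsingular. Differentiating in $s$ shows that the span of the differentials of the $\rho(s,\cdot)$ at $V_0$ contains the $k$ independent functionals

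$$Z\mapsto\langle\dot c(s_j),Zc(s_j)\rangle_j .$$

Uniqueness of a nondegenerate extremum, and independence of $k$ chosen differentials there, persist under small $C^2$ perturbations. By (8), Lemma 5 therefore applies with $d=k$ when $\tau$ is large.

(b) Let $A$ be a $k\times k$ diagonal matrix with distinct entries in $(0,1)$. Let $Y$ be positive definite and tridiagonal, with all $Y_{l,l+1}\ne0$. Take zero means and, for small $\varepsilon>0$,

$$\Sigma_1=I,\qquad\Sigma_2=\begin{pmatrix}A^{-1}&0\\0&I\end{pmatrix},\qquad\Sigma_3=\begin{pmatrix}Y^{-1}&\varepsilon I\\ \varepsilon I&I\end{pmatrix}.$$

Let $V_0$ be the span of the first $k$ coordinate vectors. If $\lambda_l(V)$ are the ordered eigenvalues of the compression of $\Sigma_2$ to $V$, then

$$K(V):=K_{(1/2,1/2,0)}(V)=\sum_l\log\frac{1+\lambda_l(V)}{2\sqrt{\lambda_l(V)}} .$$

By interlacing, $1\le\lambda_l(V)\le\lambda_l(V_0)$. Each summand has positive derivative for $\lambda_l>1$, and $\lambda_l(V_0)>1$. With $\Pi_V$ the orthogonal projection on $V$, there are therefore constants $c,c'>0$ such that

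$$K(V_0)-K(V)\ge c\operatorname{tr}\big((I-\Pi_V)(\Sigma_2-I)\big)\ge c'\|\Pi_V-\Pi_{V_0}\|^2 .$$

So $V_0$ is the unique maximizer of $K$ and is nondegenerate.

With $W_i=(B\Sigma_iB^T)^{-1}$ we have

$$K_\theta=\log\det\Big(\sum_i\theta_iW_i\Big)-\sum_i\theta_i\log\det W_i .$$

Take $B=(I\ \ Z)$. To first order in $Z$ only $W_3$ changes, by $H=-\varepsilon Y(Z+Z^T)Y$, which is an arbitrary symmetric matrix. Thus

$$dK_\theta=\theta_3\operatorname{tr}\Big(\big[(\theta_1I+\theta_2A+\theta_3Y)^{-1}-Y^{-1}\big]H\Big).$$

By Lemma 5 it suffices to prove that the matrices $(\theta_1I+\theta_2A+\theta_3Y)^{-1}$, with all $\theta_i>0$, span the symmetric matrices. Subtracting $Y^{-1}$ then loses at most one dimension.

If they do not span, then by homogeneity there is a symmetric $H\ne0$ with

$$\operatorname{tr}\big(H(uI+A+wY)^{-1}\big)=0\qquad\text{for all }u,w>0. \tag{9}$$

For $i\le j$, the expansion in $w$ of the $(i,j)$ entry of this inverse begins with

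$$(-w)^{j-i}\,\frac{Y_{i,i+1}\cdots Y_{j-1,j}}{\prod_{l=i}^j(u+A_{ll})}.$$

Let $d\ge0$ be the least value of $j-i$ with $H_{ij}\ne0$. The coefficient of $w^d$ in (9) is a nontrivial linear relation among the functions $\prod_{l=i}^{i+d}(u+A_{ll})^{-1}$. This is impossible, because among the terms present only the one with least $i$ has a pole at $-A_{ii}$. Q.E.D.

## 3. Concluding Remarks.

For two populations, conditions (I) and (II) contain the classical solutions.

**Case 1:** $\Sigma_1=\Sigma_2$. The solutions of (I) are the multiples of Fisher's vector $\Sigma_1^{-1}\delta$.

**Case 2:** $\mu_1=\mu_2$. Condition (I) says that the $b_j$ are eigenvectors of $\Sigma_1^{-1}\Sigma_2$. Condition (II) says that no omitted eigenvalue is farther from $1$ than a selected eigenvalue on the same side of $1$.

**Case 3:** $k=1$, in general position. The feature has the form found in [2], although the classifier applied to it may now be quadratic.

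**Case 4:** $k$ arbitrary, in general position. Here $D(s)=\delta^T\Sigma(s)^{-1}\delta$ is a scalar. If the $\Sigma(s_j)$ are nonsingular and $b_j=\Sigma(s_j)^{-1}\delta$, the identity $b_i^T\Sigma(s_j)b_j=D(s_i)$ gives

$$b_j^T\delta=D(s_j),\qquad b_i^TEb_j=-\frac{D(s_i)-D(s_j)}{s_i-s_j},\qquad b_i^TSb_j=\frac{s_iD(s_i)-s_jD(s_j)}{s_i-s_j},$$

with derivatives in place of the quotients when $i=j$. The original class statistics thus enter the search (5) through one rational function of one variable.

Theorem 4 also joins two known criteria. For $p=0$, part (b) is the converse of Cauchy's interlacing theorem due to Fan and Pall [7]. For $E=S$ and $E'=S'$, condition (6) becomes

$$D(0)\ge D'(0),\qquad n\ge k+\operatorname{rank}\big(D(0)-D'(0)\big),$$

which is the condition of Hansen and Torgersen [10] for linear normal experiments with unknown variance. They prove it necessary for arbitrary Markov kernels, whereas Theorem 4 concerns linear maps with added normal noise.

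The restriction on $n$ in Theorem 4(b) cannot be dropped. Take $n=2$, $S=I$, $E=\operatorname{diag}(1,-1)$, $\Delta=(1,1)^T$ and $(S',E',\Delta')=(1,0,1)$. Then $Q_0=-2x_1x_2$ and $Q_1=x_1^2-x_2^2$. Every $Q_0+sQ_1$ is indefinite, but the two forms have no common nontrivial zero.

Finally, (I) and (II) are necessary conditions for an irredundant minimizer and are not claimed to be sufficient. The numbers $s_j$ must still be found by the search (5), and we make no claim about its number of local minima or its cost for large $k$.
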